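\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sset}{\mathsf{S}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Vhet}{V_{\mathrm{het}}}
\newcommand{\qbar}{\overline q}
\newcommand{\hth}{\widehat\theta}
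\newcommand{\hy}{\widehat y}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Regularized Least Squares Is Exactly Minimax\\ among All Mechanisms in Strategic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions that pay on the basis of manipulable features typically use a linear formula, shrink its coefficients, and drop some of its inputs.
Theory usually takes the linear form as given, which leaves open how much a nonlinear rule, a lottery, or a screening menu could gain.
We show that in two basic models they gain nothing in the worst case, when the population is known through its first two moments.
In the first model, the inverse matrix of the quadratic manipulation cost lies in an arbitrary convex set that allows honest reporting.
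A penalized least squares predictor is then exactly minimax among all mechanisms, in every dimension.
Support-restricted ridge and the weighted lasso are special cases.
In the second model, due to Frankel and Kartik and to Bj\"orkegren, Blumenstock and Knight, gaming ability varies across agents and may be correlated with their features.
For every nonsingular covariance structure we construct a population on which the best linear rule is Bayes optimal among all mechanisms, so that it is again exactly minimax.
Both results follow from one inequality that compares an honest agent with a ray of manipulators.
As an application, when only the manipulability of each individual feature is bounded, the worst-case price of using least squares on a feature subset in place of the best mechanism is exactly $1/\min_t\{(1-t)^2+t^4\}\approx3.457$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

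A payment formula changes the data that it is applied to.
In Medicare Advantage, for example, insurers are paid according to a regression on the diagnoses they record, and they respond by recording more diagnoses.
The regulator's defenses are simple.
The formula stays linear, some coefficients are constrained, and some diagnoses are removed.
\citet{kaur2026} model these defenses as feature selection and ridge regularization, and measure how far they fall short of an optimally redesigned predictor.

With a known quadratic cost of manipulation, that comparison favors redesign.
Every organization inflates a linear score by the same amount, and subtracting this amount from the intercept removes the error.
The problem becomes substantive when costs are uncertain or differ across organizations.
\citet{kaur2026} give examples in which shrinkage and selection then beat the intercept correction, and they leave optimal design under uncertain and heterogeneous costs open.

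In those settings, however, there is no evident reason for the best design to be linear.
The decision maker faces a screening problem in which both the features and the cost are private.
She could flatten the formula where manipulators are likely to report, publish a random formula, or offer a menu that sorts organizations by their costs.
Analyses of this problem generally optimize over linear rules \citep{frankel2022,bjorkegren2020,ball2025}, and in a nearby model the optimal rule is known to be nonlinear \citep{lam2026}.
We therefore ask:
\begin{center}
\emph{Can any mechanism guarantee a smaller error than a regularized linear predictor?}
\end{center}

\subsection{Our contributions}

We answer this question for a decision maker who knows the means and covariances of the population, which is the information that least squares uses.
The competitors are all mechanisms that score one individual at a time, including nonlinear, randomized and interactive ones.

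\paragraph{Theoretical results.}
For every convex set of inverse costs that includes honest reporting, a penalized least squares predictor attains the minimax error exactly (Theorem~\ref{thm:uncertain}).
For compact sets with positive minimax excess error, every minimax mechanism must score honest reports as this predictor does, almost everywhere on a half-space containing at least four fifths of the population (Theorem~\ref{thm:rigid}).
For heterogeneous organizations with a scalar gaming ability, the best linear rule and an explicit population form a saddle point, whatever the correlation between ability and features (Theorem~\ref{thm:het}).
The same theorem treats several abilities under a bound on their dispersion.
There the minimax value is given by a convex program, which also determines whether linear rules suffice.

\paragraph{Policy implications.}
Every nonzero support-restricted ridge fit is, after an intercept correction, the exact minimax mechanism for a natural uncertainty set.
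The gap that \citet{kaur2026} show to be irreducible for coarse levers is irreducible for \emph{all} mechanisms once manipulability may range from zero to twice its nominal value.
If only the manipulability of each feature is bounded, the minimax mechanism is a weighted lasso, which yields an exact test for excluding a feature (Corollary~\ref{cor:levers}).

\paragraph{Algorithmic results.}
In the last setting, three convex programs find a subset on which plain least squares is within a factor $c_\star\approx3.457$ of the best mechanism, for every covariance matrix.
The constant cannot be improved, even if ridge regularization is also allowed (Theorem~\ref{thm:select}).

\paragraph{Discussion.}
Section~\ref{sec:assumptions} examines the two main assumptions.
Knowing that the features are Gaussian is worth only a lower-order term when manipulation is small.
The possibility of honest reporting, on the other hand, cannot be removed from Theorem~\ref{thm:uncertain}.

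\subsection{Related work}

\paragraph{Strategic classification.}
Our model belongs to the literature initiated by \citet{hardt2016}, and our starting point is \citet{kaur2026}, who compute the worst-case error of a fixed linear rule over a set of costs.
\citet{rosenfeld2024} study minimax learning of linear classifiers under unknown costs.
The heterogeneous model is due to \citet{frankel2022} in one dimension and to \citet{bjorkegren2020} in several, while \citet{ball2025} gives each feature its own gaming ability.
These works identify good or optimal linear rules.
To our knowledge, matching lower bounds over all mechanisms are new in these models.

\paragraph{Mechanism design.}
Optimal mechanisms under costly falsification are known for approval decisions \citep{perez2022}.
\citet{lam2026} shows that a capped score is Bayes optimal when the distribution is known, a trusted signal is available, and each agent either is honest or manipulates for free.
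Our results are closer in spirit to the max-min optimality of linear contracts under moral hazard \citep{carroll2015,dutting2019,zuo2026}.
As in \citet{carroll2017}, we certify a simple mechanism by constructing a distribution for which it is Bayes optimal.
The envelope argument we use is standard \citep{milgrom2002}.
The new ingredients are the rays along which it is applied and the distributions built from them.

\paragraph{Robust regression.}
Robustness to exogenous perturbations of the design is known to produce ridge and lasso penalties \citep{elghaoui1997,xu2010}.
Those equivalences concern linear predictors, and their analogue here is the easy direction of Theorem~\ref{thm:uncertain}.
Our algorithm combines the square-root lasso \citep{belloni2011} with the sign-constrained refit studied by \citet{chzhen2019}.

\section{Model and Preliminaries}
\label{sec:model}

An individual has features $X\in\R^d$ and an outcome $Y=\theta^{*\top}X+\varepsilon$, where
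\begin{equation}
\label{eq:moments}
\E X=0,\qquad \E XX^\top=\Sigma\succ0,\qquad \E\varepsilon=0,\qquad \E[X\varepsilon]=0,\qquad \E\varepsilon^2=\sigma^2 .
\end{equation}
The decision maker knows $(\Sigma,\theta^*,\sigma^2)$.
We write $\cP$ for the set of all laws of $(X,Y)$ satisfying \eqref{eq:moments}, and $\|a\|_A^2:=a^\top Aa$ for $A\succeq0$.

\paragraph{Organization's response model.}
A \emph{type} is a pair $(x,K)$, where $x$ is the true feature vector and $K\succeq0$ is the inverse cost matrix.
Reporting $x+a$ costs
\[
C_K(a):=\sup_{p\in\R^d}\bigl\{p^\top a-\tfrac12p^\top Kp\bigr\}.
\]
Thus $C_K(Kp)=\frac12\|p\|_K^2$, and $C_K=+\infty$ off the range of $K$.
For $K=H^{-1}$ this is the usual cost $\frac12a^\top Ha$.
A type with $K=0$ is \emph{honest}.
Facing the linear predictor $z\mapsto\theta^\top z+b$, type $(x,K)$ reports $x+K\theta$ and receives the score
\begin{equation}
\label{eq:linear}
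\theta^\top x+\theta^\top K\theta+b .
\end{equation}

\paragraph{Mechanisms.}
An \emph{option} is the law of a square-integrable pair $(Z,W)$, consisting of a report $Z\in\R^d$ and a score $W\in\R$.
Its payoff to type $(x,K)$ is $\E[W-C_K(Z-x)]$.
A \emph{mechanism} $\cM$ is a menu of options, together with a measurable assignment to each possible type of an option whose payoff is finite and maximal in the menu.
Ties may be broken in the decision maker's favor.
We write $y(x,K):=\E W$ for the expected score of the assigned option.

A published predictor $f$, linear or not, is the menu of deterministic options $(z,f(z))$.
A random predictor, whether revealed before or after the report, is the menu of outcome distributions of the organization's strategies.
The same holds for a protocol with several rounds of messages.
We impose no participation constraint, which only strengthens the lower bounds.

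\paragraph{Decision maker's objective.}
The strategic error is $\MSE=\E(W-Y)^2$, where $W$ is drawn from the option assigned to the individual's type, independently of $Y$ given that type.
We call $\MSE-\sigma^2$ the \emph{excess error}.

\subsection{Two models of unknown costs}

\paragraph{Uncertain costs.}
The matrix $K$ is only known to lie in a set $\cK$.
We write $\MSE(\cM;P,K)$ for the error when $(X,Y)\sim P$ and the inverse cost is $K$.
The decision maker minimizes its supremum over $P\in\cP$ and $K\in\cK$.

\paragraph{Heterogeneous costs.}
The features are partitioned into $n$ groups, and $K_i\succeq0$ is a known nonzero matrix supported on the $i$th diagonal block.
An organization with \emph{gaming ability} $\gamma\in[0,\infty)^n$ has inverse cost $K(\gamma):=\sum_i\gamma_iK_i$.
The decision maker knows the mean $\mu\in(0,\infty)^n$ of $\gamma$ and the covariance matrix $\Omega\succ0$ of the vector $(X,\gamma)\in\R^{d+n}$.
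Let $\cQ$ be the set of laws of $(X,\gamma,Y)$ that have these moments and satisfy \eqref{eq:moments} and $\E[\gamma\varepsilon]=0$.
She minimizes the supremum of $\MSE(\cM;Q)$ over $Q\in\cQ$.
The case $n=1$ is the cost model of \citet{frankel2022} and \citet{bjorkegren2020}.

\section{Theoretical Results}
\label{sec:theory}

We treat uncertain costs in Section~\ref{sec:uncertain} and heterogeneous costs in Section~\ref{sec:het}.
Complete proofs are in Appendix~\ref{app:theory}.

\subsection{The minimax mechanism under uncertain costs}
\label{sec:uncertain}

Define the largest possible inflation of a linear score, and the associated penalized least squares problem:
\begin{equation}
\label{eq:V}
\qbar(\theta):=\sup_{K\in\cK}\theta^\top K\theta\in[0,\infty],
\qquad
V:=\min_{\theta\in\R^d}\Bigl\{\|\theta-\theta^*\|_\Sigma^2+\tfrac14\,\qbar(\theta)^2\Bigr\}.
\end{equation}
The objective is lower semicontinuous, strongly convex and finite at $0$, so it has a unique minimizer $\hth$.

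\begin{theorem}[Exact minimax optimality]
\label{thm:uncertain}
Let $\cK$ be a convex set of positive semidefinite matrices with $0\in\cK$. Then
\[
\min_{\cM}\ \sup_{P\in\cP,\;K\in\cK}\MSE(\cM;P,K)=\sigma^2+V,
\]
and the minimum is attained by the linear predictor $\widehat f(z):=\hth^\top z-\frac12\qbar(\hth)$.
The value is unchanged if $\cP$ is restricted to laws under which $\varepsilon$ is independent of $X$.
\end{theorem}

\begin{proof}[Proof sketch.]
The upper bound is immediate from \eqref{eq:linear}.
For the lower bound, a minimax theorem reduces $\cK$ to two matrices, $0$ and $K$.
Fix $\theta$ and let $v=K\theta$.
A manipulator at $z-v$ can imitate an honest organization at $z$, and each manipulator further down the same line can imitate its neighbor.
Integrating these constraints shows that every mechanism satisfies
\begin{equation}
\label{eq:sketch}
y(z,0)\le\int_0^\infty e^{-s}\,y\bigl(z-(1+s)v,K\bigr)\,ds+\theta^\top K\theta
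\end{equation}
whenever the integral converges absolutely, with equality for linear predictors of slope $\theta$.
We then construct two feature distributions with the prescribed moments.
Under the first, the optimal linear predictor underpays honest organizations at a single point and is otherwise exact.
Under the second, it overpays manipulators on a single ray and is otherwise exact.
The masses are chosen so that, by \eqref{eq:sketch}, reducing the first error increases the second at least as much.
\end{proof}

The optimal mechanism is also unique on most of the population.

\begin{theorem}[Necessity of the linear rule]
\label{thm:rigid}
In Theorem~\ref{thm:uncertain}, suppose that $\cK$ is compact and $V>0$.
Then $\qbar(\hth)>0$, and every minimax mechanism satisfies $y(x,0)=\widehat f(x)$ for Lebesgue-almost every $x$ in the half-space
\[
\mathcal H:=\bigl\{x:(\theta^*-\hth)^\top x\le 2V/\qbar(\hth)\bigr\}.
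\]
Moreover, $P(X\in\mathcal H)\ge4/5$ for every $P\in\cP$.
\end{theorem}

For a published predictor, $y(x,0)=f(x)$.
Hence a continuous minimax predictor coincides with $\widehat f$ on $\mathcal H$, and there it ignores every feature that $\hth$ excludes.

\subsection{The minimax mechanism under heterogeneous costs}
\label{sec:het}

Under a linear predictor, the score depends on $\gamma_i$ through the coefficient $\xi_i=\theta^\top K_i\theta$.
Relaxing these equalities gives the convex program
\begin{equation}
\label{eq:Vhet}
\Vhet:=\min_{\theta\in\R^d,\ \xi\in\R^n}
\left\{
\begin{pmatrix}\theta-\theta^*\\ \xi\end{pmatrix}^{\!\top}\Omega\begin{pmatrix}\theta-\theta^*\\ \xi\end{pmatrix}
\;:\;\xi_i\ge\theta^\top K_i\theta\ \text{ for all }i
\right\},
\end{equation}
which has a unique solution because $\Omega\succ0$.

\begin{theorem}[Saddle point under heterogeneity]
\label{thm:het}
Suppose that $n=1$, or that $\sum_i\Var(\gamma_i)/\mu_i^2<1$.
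Then there are a mechanism $\widehat\cM$ and a population $Q^\star\in\cQ$ such that
\[
\MSE(\widehat\cM;Q)=\sigma^2+\Vhet\le\MSE(\cM;Q^\star)
\qquad\text{for every }Q\in\cQ\text{ and every mechanism }\cM .
\]
Some linear predictor is minimax if and only if all constraints in \eqref{eq:Vhet} bind at the solution, and then $\widehat\cM$ can be taken to be that predictor.
This is always the case when $n=1$.
It is also the case when $\Cov(X,\gamma)=0$ and $\Cov(\gamma_i,\gamma_j)\ge0$ for all $i,j$.
\end{theorem}

\begin{proof}[Proof sketch.]
Inequality \eqref{eq:sketch} extends to rays along which gaming ability grows, with Pareto weights in place of exponential ones.
We take the direction of the ray from the Lagrange multipliers of \eqref{eq:Vhet}.
For a suitable growth rate, the second moments used up by the ray and one honest type fit inside the prescribed ones.
The remaining mass can then be placed on types that the candidate mechanism scores without error.
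\end{proof}

\begin{example}[The Frankel--Kartik rule]
Let $d=n=1$, $\theta^*=K_1=1$ and $\Omega=I_2$.
The best linear rule minimizes $(1-\theta)^2+\theta^4$ and has slope $\theta\approx0.59$, as computed by \citet{frankel2022}.
By Theorem~\ref{thm:het}, for every mean ability $\mu>0$ there is a population with these moments on which no mechanism improves on this rule, even one designed with full knowledge of that population.
\end{example}

\begin{example}[Negatively correlated abilities]
Let $d=n=2$, $K_i=e_ie_i^\top$, $\Sigma=I_2$, $\theta^*=(1,0)$ and $\Cov(X,\gamma)=0$.
Let the abilities have mean $2$, variance $1$ and correlation $-1/2$.
The solution of \eqref{eq:Vhet} has $\theta_1>0$, $\theta_2=0$ and $\xi_2=\xi_1/2>0$.
The second constraint is slack, so no linear predictor is minimax.
The mechanism $\widehat\cM$ pays organizations for randomly distorting the irrelevant second feature, which partly offsets the advantage of those who are good at inflating the first.
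\end{example}

\begin{remark}
\label{rem:light}
In general our population $Q^\star$ has polynomial tails.
When $n=1$ and $\Cov(X,\gamma)=0$, it can be chosen so that $\gamma$ takes only two values and $X$ has at most exponential tails (Appendix~\ref{app:het}).
\end{remark}

\section{Policy Implications for Feature Selection and Regularization}
\label{sec:policy}

Theorem~\ref{thm:uncertain} converts a statement of what the regulator knows about costs into an optimal penalty.
For $\sset\subseteq[d]$, let $\theta^{\mathrm{OR}}(\sset,\lambda)$ minimize $\|\theta-\theta^*\|_\Sigma^2+\lambda\|\theta\|_2^2$ over vectors supported on $\sset$, and let $\theta^{\mathrm{LS}}(\sset):=\theta^{\mathrm{OR}}(\sset,0)$.

\begin{corollary}[Familiar levers as minimax mechanisms]
\label{cor:levers}
\leavevmode
\begin{enumerate}[(a),itemsep=2pt]
\item If $\cK=\{tH^{-1}:0\le t\le2\}$ with $H\succ0$, the minimax error is
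\[
\widetilde\OPT:=\sigma^2+\min_\theta\bigl\{\|\theta-\theta^*\|_\Sigma^2+(\theta^\top H^{-1}\theta)^2\bigr\}.
\]
\item If $\cK=\{K\succeq0:K_{\sset\sset}\preceq\kappa I\}$ with $\kappa\ge0$, then $\hth=\theta^{\mathrm{OR}}(\sset,\lambda)$ with $\lambda=\frac12\kappa^2\|\hth\|_2^2$.
Every nonzero vector $\theta^{\mathrm{OR}}(\sset,\lambda)$ arises in this way.
\item If $\cK=\{K\succeq0:K_{jj}\le k_j\text{ for all }j\}$ with $k_j\ge0$, then $\qbar(\theta)=L(\theta)^2$, where $L(\theta):=\sum_j\sqrt{k_j}\,|\theta_j|$.
The minimax coefficients are the weighted lasso solution characterized by
\begin{equation}
\label{eq:test}
\Cov\bigl(X_j,\,Y-\hth^\top X\bigr)\in\tfrac12L(\hth)^3\sqrt{k_j}\;\partial|\cdot|(\hth_j)\qquad\text{for all }j .
\end{equation}
\end{enumerate}
\end{corollary}

\paragraph{The irreducible gap is a price of uncertainty.}
The quantity $\widetilde\OPT$ is the zero-intercept benchmark of \citet{kaur2026}.
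In the setting of part~(a), any $\theta$ deployed with intercept $-\theta^\top H^{-1}\theta$ has worst-case error equal to its zero-intercept error under the known cost $H$.
Their bounds on the distance from support-restricted ridge to $\widetilde\OPT$ therefore also bound its distance to the best of all mechanisms.

\paragraph{Coarse levers can be fully optimal.}
Part~(b) describes a regulator who can certify a common bound on manipulability for an audited set of features and knows nothing about the others.
She should drop the unaudited features, run ridge on the rest, and lower the intercept by half the largest possible inflation.
No other mechanism has a better guarantee.

\paragraph{Exclusion should depend on residual signal relative to manipulability.}
The entry $K_{jj}$ is the inflation of feature $j$ when it alone is rewarded at unit rate.
Part~(c) describes a regulator who can bound these responses but not the interactions between features.
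By \eqref{eq:test}, a feature is excluded whenever its covariance with the residual is smaller in absolute value than a common multiple of $\sqrt{k_j}$.
By Theorem~\ref{thm:rigid}, such exclusion is necessary for optimality on most of the population.

\section{Computing a Near-Optimal Feature Subset}
\label{sec:algorithm}

Some institutions can change the list of features and the intercept, but must keep ordinary least squares.
In the setting of Corollary~\ref{cor:levers}(c), we determine the price of this restriction.
With its best intercept $-L(\theta)^2/2$, a coefficient vector $\theta$ has worst-case excess error
\[
G(\theta):=\|\theta-\theta^*\|_\Sigma^2+\tfrac14L(\theta)^4 .
\]
Let $c_\star:=1/\min_{t}\{(1-t)^2+t^4\}\approx3.457$.

\begin{algorithm}[ht]
\caption{Subset selection from per-feature manipulability bounds}
\label{alg:select}
\begin{algorithmic}[1]
\State Compute $V=\min_\theta G(\theta)$ and set $\overline V:=c_\star V$. If $V=0$, return $\sset=[d]$.
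\State Compute a minimizer $\theta^\circ$ of $\ \overline V^{-1/2}\|\theta-\theta^*\|_\Sigma+(4\overline V)^{-1/4}L(\theta)$.
\State Compute the minimizer $\theta'$ of $\|\theta-\theta^*\|_\Sigma$ subject to $\supp\theta\subseteq\supp\theta^\circ$ and $\theta_j\theta^\circ_j\ge0$ for all $j$.
\State Return $\sset=\supp\theta'$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact price of feature selection]
\label{thm:select}
For all $d$, $\Sigma$, $\theta^*$ and $k_1,\dots,k_d$, the output of Algorithm~\ref{alg:select} satisfies
\[
G\bigl(\theta^{\mathrm{LS}}(\sset)\bigr)\le c_\star V,
\]
where $V$ is the minimax excess error over all mechanisms.
For every $c<c_\star$ there is an instance with $d=2$ in which $G(\theta^{\mathrm{OR}}(\sset,\lambda))>cV$ for all $\sset$ and all $\lambda\ge0$.
\end{theorem}

The proofs for Sections~\ref{sec:policy} and~\ref{sec:algorithm} are in Appendix~\ref{app:policy}.

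\section{The Role of the Assumptions}
\label{sec:assumptions}

Theorem~\ref{thm:uncertain} lets nature choose the shape of the feature distribution.
To measure what this contributes, suppose that $\cK$ is compact and $V>0$, and let
\[
h:=4\|\hth-\theta^*\|_\Sigma^2\big/\qbar(\hth)^2 .
\]
Appendix~\ref{app:uncertain} shows that $\sqrt h$ is the length of the manipulation under the least favorable cost, measured in standard deviations of the features.

\begin{proposition}[Known Gaussian features]
\label{prop:gauss}
In the setting of Theorem~\ref{thm:rigid}, let $X\sim N(0,\Sigma)$ and let $\varepsilon$ be independent of $X$.
Every mechanism has excess error at least $(1-9h^2)V$ for some $K\in\cK$.
Every linear predictor with slope $\theta^*$ has excess error at least $(1+h)V$ for some $K\in\cK$.
\end{proposition}

For small $h$, regularization thus improves on intercept correction by a relative amount of order at least $h$.
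Knowledge of the distribution and access to arbitrary mechanisms together add at most order $h^2$.

If honesty can be ruled out, the conclusion changes.
The next result includes the interval $[1/2,5/2]$ considered by \citet{kaur2026}.

\begin{proposition}[Honest types are needed]
\label{prop:ordeal}
Let $d=1$, $\Sigma=\theta^*=1$ and $\cK=[k_0,k_1]$ with $0<k_0<k_1$.
The worst-case excess error of linear predictors is bounded away from zero, but its infimum over all mechanisms is zero.
\end{proposition}

The mechanisms in the proof are ordeals in the sense of \citet{nichols1982}: they force every organization to make large and costly distortions.
Both propositions are proved in Appendix~\ref{app:assumptions}.

\section{Discussion}

Linear formulas with shrinkage and exclusion are usually explained by institutional constraints.
Our results show that a decision maker free of such constraints would have reason to choose them, if she knows two moments of the population, cannot rule out honest reporting, and evaluates mechanisms by their worst case.

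Several questions remain.
For $n\ge2$, Theorem~\ref{thm:het} assumes bounded dispersion, which keeps the abilities in our construction nonnegative, and we do not know the value without it.
When honesty is ruled out, it would be natural to add a participation constraint that forbids large ordeals.
Finally, our mechanisms score each individual separately and cannot verify reports.
Audits and comparisons across organizations fall outside the lower bounds, so they are natural places to look for further gains.

\appendix

\section{Theoretical Details and Proofs for Section~\ref{sec:theory}}
\label{app:theory}

\subsection{Comparing an honest type with a ray of manipulators}

Fix $B\succeq0$ with $B\ne0$, vectors $\theta,z\in\R^d$, and numbers $t_0>0$ and $\tau\in[0,1)$.
Put $v:=B\theta$ and $q:=\theta^\top B\theta$.
For $s\ge0$ define
\[
t_s:=t_0+\tau s,\qquad x_s:=z-(t_s+s)v,\qquad M(s):=\exp\Bigl(-\int_0^s\frac{du}{t_u}\Bigr),\qquad \nu(ds):=\frac{M(s)}{t_s}\,ds .
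\]
Explicitly, $M(s)=e^{-s/t_0}$ if $\tau=0$, and $M(s)=(1+\tau s/t_0)^{-1/\tau}$ otherwise.
So $\nu$ is a probability measure with survival function $M$, and
\begin{equation}
\label{eq:means}
\int s\,d\nu=\int_0^\infty M(s)\,ds=\frac{t_0}{1-\tau}=\int t_s\,d\nu .
\end{equation}
The \emph{ray} is the family of types $(x_s,t_sB)$, $s\ge0$.
We assume that these types and $(z,0)$ are possible types.

\begin{lemma}[Ray inequality]
\label{lem:ray}
For any mechanism, write $y_s:=y(x_s,t_sB)$. For every $T>0$,
\begin{equation}
\label{eq:trunc}
y(z,0)\le\int_0^Ty_s\,d\nu+M(T)\,y_T+\frac q2\Bigl(t_0+(1+\tau)\int_0^TM(s)\,ds\Bigr).
\end{equation}
If $\int|y_s|\,d\nu<\infty$, then
\begin{equation}
\label{eq:ray}
y(z,0)\le\int(y_s+sq)\,d\nu .
\end{equation}
If equality holds in \eqref{eq:ray}, then for almost every $s$ the type $(x_s,t_sB)$ reports $z-sv$ with probability one.
\end{lemma}

\begin{proof}
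An option has finite payoff for the type indexed by $s$ exactly when $Z-z$ lies in the range of $B$ almost surely.
This condition does not depend on $s$.
For such an option, write $Z-z=BD$ with $D$ square-integrable, and put $\Theta_s:=(D+(t_s+s)\theta)/t_s$.
Then $Z-x_s=t_sB\Theta_s$, so the payoff is
\[
\pi(s)=\E W-\frac{t_s}{2}\,\E\|\Theta_s\|_B^2=\E W-\frac{\E\|D+(t_s+s)\theta\|_B^2}{2t_s}.
\]
Differentiating the last expression gives $\pi'(s)=\frac\tau2\E\|\Theta_s\|_B^2-(1+\tau)\E[\theta^\top B\Theta_s]$.
Therefore
\begin{equation}
\label{eq:option}
\pi'(s)+\frac{\E W-\pi(s)}{t_s}=\frac{1+\tau}{2}\Bigl(\E\|\Theta_s-\theta\|_B^2-q\Bigr).
\end{equation}

Let $U(s)$ be the optimal payoff of the type indexed by $s$.
For every option as above, $t_s\pi(s)+\frac12(t_s+s)^2q$ is affine in $s$.
Hence $t_sU(s)+\frac12(t_s+s)^2q$ is a finite-valued supremum of affine functions on $[0,\infty)$.
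It is therefore convex and continuous, and $U$ is absolutely continuous on bounded intervals.
If $U$ is differentiable at $s>0$, the payoff $\pi$ of the option assigned at $s$ touches $U$ from below there, so $U'(s)=\pi'(s)$.
Let $\Delta_s:=\E\|\Theta_s-\theta\|_B^2\ge0$, evaluated at that option.
By \eqref{eq:option} and $M'=-M/t_s$, for almost every $s$,
\[
(MU)'(s)=-\frac{M(s)}{t_s}\,y_s+\frac{1+\tau}{2}M(s)(\Delta_s-q).
\]
Costs are nonnegative, so $y_s\ge U(s)$ and $\int_0^Ty_s\,d\nu\in(-\infty,+\infty]$.
If this integral is infinite, \eqref{eq:trunc} is trivial.
Otherwise, integrating gives
\[
U(0)+\frac{1+\tau}{2}\int_0^TM\Delta\,ds=\int_0^Ty_s\,d\nu+M(T)U(T)+\frac{(1+\tau)q}{2}\int_0^TM\,ds .
\]
The option of the honest type $(z,0)$ has $Z=z$.
The type indexed by $0$ can take it at cost $t_0q/2$, so $U(0)\ge y(z,0)-t_0q/2$.
Together with $U(T)\le y_T$, this proves \eqref{eq:trunc}, with the additional term $\frac{1+\tau}{2}\int_0^TM\Delta\,ds$ on its left side.

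Suppose now that $\int_0^\infty M(s)|y_s|\,ds/t_s<\infty$.
Since $\int_0^\infty ds/t_s=\infty$, we have $M(T)y_T\to0$ along some sequence $T\to\infty$.
By \eqref{eq:means}, the last term of \eqref{eq:trunc} tends to $qt_0/(1-\tau)=q\int s\,d\nu$.
This proves \eqref{eq:ray}.
Equality forces $\Delta_s=0$ for almost every $s$.
For those $s$ we have $B\Theta_s=v$, and so $Z=x_s+t_sv=z-sv$, almost surely.
\end{proof}

Let $\widetilde\nu$ be the image of $\nu$ under $s\mapsto(x_s,t_sB)$.
Call a function $\hy$ on types \emph{tight} if
\[
\hy(x_s,t_sB)=\hy(z,0)-sq\qquad\text{for all }s\ge0 .
\]
By \eqref{eq:linear}, the scores of any linear predictor with slope $\theta$ are tight.

\begin{lemma}[Certificate of Bayes optimality]
\label{lem:cert}
Let $\hy$ be tight and put $r(x,K):=\hy(x,K)-\theta^{*\top}x$.
Let $Q$ be a distribution on types with $\E_Qr^2<\infty$ such that, for some $\Lambda>0$,
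\begin{equation}
\label{eq:cert}
r\,dQ=\Lambda\,\bigl(d\widetilde\nu-d\delta_{(z,0)}\bigr).
\end{equation}
If $\varepsilon$ is independent of the type, then every mechanism has
\[
\MSE\ge\sigma^2+\E_Qr^2+\E_Q(y-\hy)^2 .
\]
\end{lemma}

\begin{proof}
By independence and Jensen's inequality, $\MSE\ge\sigma^2+\E_Q(r+y-\hy)^2$.
We may assume that this is finite.
Then $y-\hy\in L^2(Q)$, so $r(y-\hy)$ is $Q$-integrable.
The two measures on the right of \eqref{eq:cert} are mutually singular, so $y-\hy$ is $\widetilde\nu$-integrable.
By tightness and \eqref{eq:means}, so is $y$.
Now \eqref{eq:cert}, tightness and \eqref{eq:ray} give
\[
\E_Q[r(y-\hy)]=\Lambda\Bigl(\int(y_s+sq)\,d\nu-y(z,0)\Bigr)\ge0 .
\]
Expanding the square completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uncertain}}
\label{app:uncertain}

The change of variables $x\mapsto\Sigma^{-1/2}x$, $\theta\mapsto\Sigma^{1/2}\theta$, $K\mapsto\Sigma^{-1/2}K\Sigma^{-1/2}$ preserves costs and scores.
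We may therefore assume $\Sigma=I$.

\paragraph{Upper bound.}
By \eqref{eq:moments} and \eqref{eq:linear}, the excess error of $\widehat f$ under $(P,K)$ is
$\|\hth-\theta^*\|_2^2+(\hth^\top K\hth-\frac12\qbar(\hth))^2$.
This is at most $V$ because $0\le\hth^\top K\hth\le\qbar(\hth)$.

\paragraph{Reduction to two costs.}
Let
\[
F(\theta,K):=\|\theta-\theta^*\|_2^2+\tfrac14(\theta^\top K\theta)^2,\qquad V_K:=\min_\theta F(\theta,K).
\]
Comparison with $\theta=0$ shows that the minimizations defining $V$ and $V_K$ can be restricted to the compact ball $\|\theta-\theta^*\|_2\le\|\theta^*\|_2$.
The function $F$ is continuous and convex in $\theta$.
It is quasiconcave in $K\succeq0$, being an increasing function of the linear form $\theta^\top K\theta$.
The theorem of \citet{sion1958} allows minimum and supremum to be exchanged for a continuous quasiconvex--quasiconcave function on a product of convex sets, the first of which is compact.
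Thus $V=\sup_{K\in\cK}V_K$.

It now suffices to find, for each $K\in\cK$, laws $P_0,P_1\in\cP$ with independent noise such that every mechanism satisfies
\begin{equation}
\label{eq:two}
\tfrac12\MSE(\cM;P_0,0)+\tfrac12\MSE(\cM;P_1,K)\ge\sigma^2+V_K .
\end{equation}
This is trivial if $V_K=0$, so assume $V_K>0$.

\paragraph{Residuals.}
Let $\theta$ minimize $F(\cdot,K)$, and put $v:=K\theta$, $m:=\frac12\theta^\top K\theta$ and $h:=\|v\|_2^2$.
The first-order condition gives
\begin{equation}
\label{eq:foc}
\theta^*-\theta=mv,\qquad V_K=m^2(1+h).
\end{equation}
In particular $m>0$, and hence $h>0$.
Let $\hy$ be the scores of the linear predictor $z\mapsto\theta^\top z-m$.
Its residuals $r=\hy-\theta^{*\top}x$ at the two costs are
\[
r_0(x):=r(x,0)=-m(1+v^\top x),\qquad r_1(x):=r(x,K)=m(1-v^\top x).
\]
Both have mean square $V_K$ under every law in $\cP$.

\paragraph{The least favorable laws.}
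Write $X=\eta v+X_\perp$ with $\eta\in\R$ and $X_\perp\perp v$.
\begin{itemize}[itemsep=2pt]
\item Under $P_0$, let $\eta=1$ with probability $1/(1+h)$, and let $\eta=-1/h$ otherwise.
Then $\E[1+h\eta]=1$ and $\E[(1+h\eta)\eta]=1$.
\item Under $P_1$, let $\eta=-s$ with density $e^{-s}/(1+hs)$ on $s>0$.
This density has total mass less than one. Put the remaining mass at $\eta=1/h$.
Then $\E[1-h\eta]=1$ and $\E[(1-h\eta)\eta]=-1$.
\end{itemize}
In both cases $\E\eta=0$ and $\E\eta^2=1/h$.
The event $\{r_i(X)=0\}$ is determined by $\eta$ and has probability $p_i>0$ under $P_i$.
On this event let $X_\perp$ be centered Gaussian with covariance $(I-vv^\top/h)/p_i$, and off it let $X_\perp=0$.
Then $\E X=0$ and $\E XX^\top=I$.
With independent noise, $P_0,P_1\in\cP$.

Let $Q$ be the equal mixture of the types $(X,0)$ under $P_0$ and $(X,K)$ under $P_1$.
Consider the ray with $B=K$, $z=v$, $t_0=1$ and $\tau=0$, for which $x_s=-sv$ and $\nu(ds)=e^{-s}ds$.
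By construction, $r_0\,dP_0$ is a mass $-m$ at $v$, and $r_1\,dP_1$ is $m$ times the law of $x_s$ under $\nu$.
So \eqref{eq:cert} holds with $\Lambda=m/2$.
Lemma~\ref{lem:cert} bounds the left side of \eqref{eq:two} from below by
\begin{equation}
\label{eq:strong}
\sigma^2+V_K+\E_Q(y-\hy)^2 .
\end{equation}
This proves the theorem. \qed

\paragraph{The compact case.}
Suppose that $\cK$ is compact and $V>0$.
The continuous function $K\mapsto V_K$ attains its supremum $V$ at some $K^\star$.
Since $F(\hth,K^\star)\le V=V_{K^\star}$, the vector $\hth$ minimizes $F(\cdot,K^\star)$, and $\hth^\top K^\star\hth=\qbar(\hth)$.
The construction above with $K=K^\star$ therefore has $\theta=\hth$ and $m=\qbar(\hth)/2>0$, and its linear predictor is $\widehat f$.
By \eqref{eq:foc}, $h=\|K^\star\hth\|_2^2$ agrees with the definition in Section~\ref{sec:assumptions}.

\subsection{Proof of Theorem~\ref{thm:rigid}}

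We keep the notation of the compact case.
By \eqref{eq:foc}, $\mathcal H=\{x:v^\top x\le1+h\}$.
The variable $v^\top X$ is centered with variance $h$, so Cantelli's inequality gives
\[
P(X\notin\mathcal H)\le\frac{h}{h+(1+h)^2}\le\frac15 .
\]
Fix a minimax mechanism, and put $e_0(x):=y(x,0)-\theta^{*\top}x$ and $e_1(x):=y(x,K^\star)-\theta^{*\top}x$.
Then $\E e_i(X)^2\le V$ whenever $\E X=0$ and $\E XX^\top=I$.

\paragraph{A pointwise bound.}
We first show that $|e_i|\le|r_i|$ everywhere, using a quadratic majorant as in \citet{scarf1958}.
Let $\Phi_i(a,A)$ be the supremum of $\E e_i(X)^2$ over finitely supported laws with $\E X=a$ and $\E XX^\top=A$.
This is a concave function with values in $[0,\infty]$ on the convex set of attainable pairs $(a,A)$.
It is at most $V$ at the interior point $(0,I)$.
Hence it is finite everywhere and has a supergradient at $(0,I)$.
Evaluating the supergradient inequality at point masses gives a polynomial $g_i\ge e_i^2$ of degree at most two, whose mean under every law in $\cP$ is $\Phi_i(0,I)\le V$.

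By \eqref{eq:strong}, $e_i=r_i$ holds $P_i$-almost surely.
Since $\E_{P_i}r_i^2=V$, it follows that $g_i=r_i^2$ holds $P_i$-almost surely.
The support of $P_i$ contains the hyperplane $\{r_i=0\}$, so $g_i$ vanishes on it.
A nonnegative polynomial of degree at most two that vanishes on this hyperplane is a multiple of $r_i^2$.
Comparing means gives $g_i=r_i^2$, as required.

\paragraph{Equality on the half-space.}
Take $z$ in the slab $-1\le v^\top z\le1+h$, and consider the ray $x_s=z-(1+s)v$ with cost $K^\star$.
Since $r_0(z)\le0$, the pointwise bound gives $(y-\hy)(z,0)\ge0$.
Since $r_1(x_s)\ge0$, it gives $(y-\hy)(x_s,K^\star)\le0$ for all $s$.
It also gives the integrability required in Lemma~\ref{lem:ray}, which yields
\[
0\le(y-\hy)(z,0)\le\int_0^\infty e^{-s}(y-\hy)(x_s,K^\star)\,ds\le0 .
\]
Thus $y(z,0)=\widehat f(z)$ throughout the slab.

By the equality case of Lemma~\ref{lem:ray}, for almost every $s$ the menu contains an option with report $z-sv$ and expected score $\hy(x_s,K^\star)=\widehat f(z-sv)$.
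The honest type at $z-sv$ can choose it, so $y(z-sv,0)\ge\widehat f(z-sv)$.
By Fubini's theorem, $e_0\ge r_0$ almost everywhere on $\{v^\top x<-1\}$.
On that set $r_0>0$, so the pointwise bound gives $e_0\le r_0$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:het}}
\label{app:het}

We identify the type $(x,K(\gamma))$ with $\omega=(x,\gamma)$, and write $\bar\omega:=(0,\mu)$.

\begin{lemma}[Realizing moments]
\label{lem:realize}
Let $a=(a_x,a_\gamma)\in\R^d\times(0,\infty)^n$, and let $A\succeq0$ have size $d+n$.
If $n=1$ or $\sum_i(A_{\gamma\gamma})_{ii}/a_{\gamma,i}^2\le1$, then some law on $\R^d\times[0,\infty)^n$ has mean $a$ and covariance $A$.
\end{lemma}

\begin{proof}
We first construct $\gamma$.
If $A_{\gamma\gamma}=0$, take it constant.
If $n=1$, let $\gamma=a_\gamma+A_{\gamma\gamma}/a_\gamma$ with probability $a_\gamma^2/(a_\gamma^2+A_{\gamma\gamma})$, and let $\gamma=0$ otherwise.
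In the remaining case, put $D:=\diag(a_\gamma)$ and write $D^{-1}A_{\gamma\gamma}D^{-1}=\sum_j\lambda_ju_ju_j^\top$ with unit vectors $u_j$, weights $\lambda_j\ge0$, and $\bar\lambda:=\sum_j\lambda_j\in(0,1]$.
Let $\gamma$ take each of the nonnegative values $D(\mathbf 1\pm\bar\lambda^{1/2}u_j)$ with probability $\lambda_j/(2\bar\lambda)$.
In every case $\gamma$ has mean $a_\gamma$ and covariance $A_{\gamma\gamma}$.
Finally, let $X$ be $a_x+A_{x\gamma}A_{\gamma\gamma}^+(\gamma-a_\gamma)$ plus an independent centered Gaussian vector with covariance $A_{xx}-A_{x\gamma}A_{\gamma\gamma}^+A_{\gamma x}$, where $+$ denotes the pseudoinverse.
\end{proof}

Let $(\theta,\xi)$ solve \eqref{eq:Vhet}, and put
\[
\rho:=(\theta-\theta^*,\xi),\qquad \hy(\omega):=\theta^\top x+\xi^\top(\gamma-\mu),\qquad r(\omega):=\hy(\omega)-\theta^{*\top}x=\rho^\top(\omega-\bar\omega).
\]

\paragraph{The mechanism.}
The matrices $K_i$ are nonzero and occupy disjoint blocks.
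By adding centered noise to $\theta$ in each block, we obtain a bounded random vector $\Theta$ with $\E\Theta=\theta$ and $\E[\Theta^\top K_i\Theta]=\xi_i$ for all $i$.
For each $\omega'=(x',\gamma')$, the mechanism $\widehat\cM$ offers the option
\[
Z=x'+K(\gamma')\Theta,\qquad W=\E[\Theta^\top Z]-\xi^\top\mu=\hy(\omega').
\]
Its payoff to type $\omega$ is $\E[\Theta^\top Z-C_{K(\gamma)}(Z-x)]-\xi^\top\mu$.
For each value of $\Theta$, the integrand is maximized by $Z=x+K(\gamma)\Theta$.
So each type optimally takes its own option and receives $\hy(\omega)$.
Therefore $\MSE(\widehat\cM;Q)=\sigma^2+\rho^\top\Omega\rho=\sigma^2+\Vhet$ for all $Q\in\cQ$.

If $\Vhet=0$, then $\xi=0$ and all constraints bind.
Any $Q^\star\in\cQ$ with independent noise then proves the theorem, and one exists by Lemma~\ref{lem:realize}.
Assume from now on that $\Vhet>0$.

\paragraph{The multipliers.}
Program \eqref{eq:Vhet} is convex and strictly feasible.
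Hence there are multipliers $w\in[0,\infty)^n$ such that, with $B:=K(w)$, $v:=B\theta$ and $q:=\theta^\top B\theta$,
\begin{equation}
\label{eq:kkt}
\Omega\rho=(-2v,\,w),\qquad w_i\bigl(\xi_i-\theta^\top K_i\theta\bigr)=0\quad\text{for all }i .
\end{equation}
Thus $\xi^\top w=q$ and
\[
\Vhet=\rho^\top\Omega\rho=2\theta^{*\top}v-q .
\]
It follows that $\theta^{*\top}v>0$, so $v\ne0$ and $q>0$.
In particular $w\ne0$ and $\xi\ne0$.
Since $\xi\ge0$, we also have $\xi^\top\mu>0$.

\paragraph{The ray.}
Take $z=0$, and fix $t_0$ so large that $\alpha:=t_0\theta^{*\top}v-\xi^\top\mu>0$.
For $\tau\in[0,1)$, the ray consists of the types
\[
\omega_s=\bigl(-(t_s+s)v,\ t_sw\bigr).
\]
We have $\hy(\omega_s)=-sq-\xi^\top\mu=\hy(0)-sq$, so $\hy$ is tight.
Moreover,
\[
r(0)=-\xi^\top\mu<0,\qquad r(\omega_s)=\alpha+\beta s,\qquad\text{where }\beta:=(1+\tau)\theta^{*\top}v-q .
\]
As $\tau\uparrow1$ we have $\beta\to\Vhet$, so we may assume $\beta>0$.
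Put $\Lambda:=(1-\tau)/t_0$, and define a finite positive measure $Q'$ by
\[
\int\varphi\,dQ':=\Lambda\,\frac{\varphi(0)}{\xi^\top\mu}+\Lambda\int\frac{\varphi(\omega_s)}{\alpha+\beta s}\,d\nu .
\]
It satisfies \eqref{eq:cert}.
It has finite second moments because $\nu$ has a finite mean.
By \eqref{eq:means} and \eqref{eq:kkt},
\begin{equation}
\label{eq:kernel}
\int r\,dQ'=0,\qquad\int r(\omega)\,(\omega-\bar\omega)\,dQ'=\Lambda\int\omega_s\,d\nu=(-2v,\,w)=\Omega\rho .
\end{equation}

\paragraph{Completing the population.}
The moments not yet used by $Q'$ form the symmetric matrix
\[
N_\tau:=\begin{pmatrix}1&0\\0&\Omega\end{pmatrix}-\int\begin{pmatrix}1\\ \omega-\bar\omega\end{pmatrix}\begin{pmatrix}1\\ \omega-\bar\omega\end{pmatrix}^{\!\top}dQ' .
\]
By \eqref{eq:kernel}, the vector $(0,\rho)$ lies in the kernel of $N_\tau$.
Let $\tau\uparrow1$, so that $\Lambda\to0$, and put $I_j:=\Lambda\int s^j(\alpha+\beta s)^{-1}d\nu$.
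Then
\[
I_0\le\Lambda/\alpha\to0,\qquad I_1\le\Lambda/\beta\to0,\qquad \alpha I_1+\beta I_2=\Lambda\int s\,d\nu=1,
\]
so $I_2\to1/\Vhet$.
The mass of $Q'$ at $0$ tends to zero.
Also $\omega_s=\omega_0+s\,(-(1+\tau)v,\tau w)$, where $\omega_0$ is fixed and the direction tends to $\Omega\rho$.
Therefore
\[
N_\tau\longrightarrow\begin{pmatrix}1&0\\0&\Omega-\Omega\rho\rho^\top\Omega/\Vhet\end{pmatrix}.
\]
By the Cauchy--Schwarz inequality, the limit is positive semidefinite and its kernel is spanned by $(0,\rho)$.
For $\tau$ close to $1$, the matrix $N_\tau$ is thus positive definite on the orthogonal complement of $(0,\rho)$.
Since it annihilates $(0,\rho)$, it is positive semidefinite.

Let $p>0$ be the top-left entry of $N_\tau$.
Then $N_\tau/p$ prescribes a mean and a positive semidefinite covariance matrix for $\omega$.
As $\tau\uparrow1$, the mean tends to $\bar\omega$ and the covariance tends to a matrix dominated by $\Omega$.
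By the hypothesis of the theorem, Lemma~\ref{lem:realize} applies for $\tau$ close to $1$ and gives a law $Q''$ on types with these moments.
Since $(0,\rho)$ is in the kernel of $N_\tau$, we have $\int r^2\,dQ''=0$.

Let $Q^\star:=Q'+pQ''$, with $\varepsilon$ independent of the type.
By the definition of $N_\tau$, this is a probability measure with mean $\bar\omega$ and covariance $\Omega$.
It satisfies \eqref{eq:cert} because $r\,dQ^\star=r\,dQ'$.
Lemma~\ref{lem:cert} now gives $\MSE(\cM;Q^\star)\ge\sigma^2+\Vhet$ for every mechanism.

\paragraph{When linear predictors are minimax.}
Under every $Q\in\cQ$, a linear predictor with slope $\theta'$ and its best intercept has excess error equal to the objective of \eqref{eq:Vhet} at $(\theta',\xi')$, where $\xi'_i=\theta'^\top K_i\theta'$.
The solution of \eqref{eq:Vhet} is unique, so some linear predictor is minimax exactly when all constraints bind.
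If $n=1$, the constraint binds by \eqref{eq:kkt}, because $w\ne0$.
Finally, suppose that $\Cov(X,\gamma)=0$ and that $\Omega_{\gamma\gamma}$ has nonnegative entries.
If constraint $i$ were slack, then $\xi_i>0$, and $w_i=(\Omega_{\gamma\gamma}\xi)_i\ge\Var(\gamma_i)\xi_i>0$.
This contradicts \eqref{eq:kkt}. \qed

\paragraph{Details for Remark~\ref{rem:light}.}
If $\Vhet=0$, Lemma~\ref{lem:realize} suffices.
Otherwise let $\varsigma^2:=\Var(\gamma)$.
The law with mass $p_1:=\mu^2/(\mu^2+\varsigma^2)$ at $\bar\gamma:=\mu+\varsigma^2/\mu$ and mass $1-p_1$ at $0$ has the prescribed moments of $\gamma$.
Use the construction above with $\tau=0$ and $t_0=\bar\gamma/w$.
By \eqref{eq:kkt}, $w=\varsigma^2\xi$ and $\beta=(\theta^*-\theta)^\top v=\frac12\|\theta^*-\theta\|_\Sigma^2>0$.
Also $\alpha=t_0\beta+\xi\varsigma^2/\mu$.
Hence $Q'$ puts mass exactly $1-p_1$ on $\{\gamma=0\}$, and mass $p'\le1/(t_0\alpha)<p_1$ on $\{\gamma=\bar\gamma\}$.

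View $N_0$ as a quadratic form on affine functions of $\omega$.
Since $\beta\ne0$, each such function is the sum of a multiple of $r$, an affine function $\varphi(\gamma)$, and a term $a^\top x$ with $a^\top v=0$.
The first part is in the kernel, and the last vanishes on the support of $Q'$.
The form therefore equals $(p_1-p')\varphi(\bar\gamma)^2+\|a\|_\Sigma^2\ge0$.
So $N_0\succeq0$, and $Q''$ can be taken to have $\gamma=\bar\gamma$ and Gaussian features.

\section{Theoretical Details and Proofs for Sections~\ref{sec:policy} and~\ref{sec:algorithm}}
\label{app:policy}

\subsection{Proof of Corollary~\ref{cor:levers}}

All three sets are convex and contain $0$, so Theorem~\ref{thm:uncertain} applies.
In part~(a), $\qbar(\theta)=2\theta^\top H^{-1}\theta$.

In part~(b), $\qbar(\theta)=\kappa\|\theta\|_2^2$ if $\supp\theta\subseteq\sset$.
Otherwise $\qbar(\theta)=\infty$, as is seen by taking $K=te_je_j^\top$ with $j\in\supp\theta\setminus\sset$ and $t\to\infty$.
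The first-order condition on $\sset$ is $(\Sigma(\theta-\theta^*))_\sset+\frac12\kappa^2\|\theta\|_2^2\,\theta_\sset=0$, which is the ridge equation with the stated $\lambda$.
Conversely, a nonzero $\theta=\theta^{\mathrm{OR}}(\sset,\lambda)$ satisfies this condition with $\kappa=\sqrt{2\lambda}/\|\theta\|_2$.

In part~(c), the bound $|K_{ij}|\le\sqrt{k_ik_j}$ gives $\qbar\le L^2$.
Equality is attained at $K=aa^\top$ with $a_j=\sqrt{k_j}\sign\theta_j$.
The optimality condition for \eqref{eq:V} is $2\Sigma(\theta^*-\hth)\in L(\hth)^3\,\partial L(\hth)$, which is \eqref{eq:test}. \qed

\subsection{Proof of Theorem~\ref{thm:select}}

\paragraph{Upper bound.}
If $V=0$, then $G(\theta^*)=0$ and there is nothing to prove.
Otherwise use the inner product $\langle a,b\rangle:=a^\top\Sigma b/\overline V$, with norm $\|\cdot\|$, and put $\ell:=(4\overline V)^{-1/4}L$.
Then
\[
G(\theta)/\overline V=\|\theta-\theta^*\|^2+\ell(\theta)^4 .
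\]
At $\hth$ this equals $1/c_\star<1$, so $\ell(\hth)<1$.
If $\|\hth-\theta^*\|>1-\ell(\hth)$, then $1/c_\star>(1-\ell(\hth))^2+\ell(\hth)^4$, contrary to the definition of $c_\star$.
The objective in Step~2 is therefore at most $1$ at $\hth$.
With $g:=\theta^*-\theta^\circ$, we obtain
\begin{equation}
\label{eq:budget}
\|g\|+\ell(\theta^\circ)\le1 .
\end{equation}

Let $g':=\theta^*-\theta'$.
We claim that $\ell(\theta')\le1-\|g'\|^2$.
If $g=0$, then $\theta'=\theta^\circ$ and the claim is \eqref{eq:budget}.
Otherwise, optimality of $\theta^\circ$ makes the functional $\langle g,\cdot\rangle/\|g\|$ a subgradient of $\ell$ at $\theta^\circ$.
Since $\ell$ is a weighted sum of absolute values, this functional agrees with $\ell$ on the feasible cone of Step~3.
The point $\theta'$ is the projection of $\theta^*$ onto that cone, and the cone contains $\theta^\circ$.
Hence $\langle g',\theta^\circ-\theta'\rangle\le0$, that is, $\langle g,g'\rangle\ge\|g'\|^2$.
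Using \eqref{eq:budget}, which also gives $\|g\|\le1$,
\[
\ell(\theta')=\ell(\theta^\circ)+\frac{\langle g,g-g'\rangle}{\|g\|}\le\ell(\theta^\circ)+\|g\|-\frac{\|g'\|^2}{\|g\|}\le1-\|g'\|^2 .
\]
This proves the claim.
In particular $\ell(\theta')\le1$, so $G(\theta')/\overline V\le\|g'\|^2+\ell(\theta')\le1$.
The sign constraints are inactive on $\sset=\supp\theta'$.
So $\theta'$ satisfies the normal equations on $\sset$ and equals $\theta^{\mathrm{LS}}(\sset)$.

\paragraph{Sharpness.}
For $\delta>0$, let $\Sigma=\diag(1,\delta^2)$, $\theta^*=(1,1/\delta)$ and $(k_1,k_2)=(2,0)$.
Then $G(\theta)=(1-\theta_1)^2+(1-\delta\theta_2)^2+\theta_1^4$, and $V=1/c_\star$.
Dropping either feature gives $G\ge1$.
On the full support,
\[
G\bigl(\theta^{\mathrm{OR}}([2],\lambda)\bigr)\ge\frac1{(1+\lambda)^4}+\Bigl(\frac{\lambda}{\delta^2+\lambda}\Bigr)^2\ge\frac1{(1+\delta)^4},
\]
where we use the first term for $\lambda\le\delta$ and the second for $\lambda\ge\delta$.
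Letting $\delta\to0$ proves the claim. \qed

\section{Theoretical Details and Proofs for Section~\ref{sec:assumptions}}
\label{app:assumptions}

\subsection{Proof of Proposition~\ref{prop:gauss}}

We take $\Sigma=I$ and use the notation of the compact case in Appendix~\ref{app:uncertain}.
By \eqref{eq:foc},
\[
\theta^{*\top}v=m(2+h),\qquad \theta^{*\top}K^\star\theta^*\ge2m(1+h).
\]
A linear predictor with slope $\theta^*$ has excess error at least $\frac14(\theta^{*\top}K^\star\theta^*)^2\ge(1+h)V$ at one of the costs $0$ and $K^\star$.
This is the second claim.

For the first claim we may assume $h\le1/3$.
Given a mechanism, define $e_0,e_1$ as in the proof of Theorem~\ref{thm:rigid}, and let $R:=\max_i\E e_i(X)^2$ for $X\sim N(0,I)$.
Its worst-case excess error is at least $R$, which we may assume to be finite.
Put $T:=h^{-1/2}$ and $J:=\min\{s,T\}$, where $s$ is a standard exponential variable.
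Inequality \eqref{eq:trunc}, with $B=K^\star$, $t_0=1$ and $\tau=0$, gives for every $z$
\[
\E\,e_1\bigl(z-(1+J)v\bigr)-e_0(z)\ge(1+\E J)(\theta^{*\top}v-m)=(2-e^{-T})\,m(1+h).
\]
Average over $z\sim N(v,I)$, independent of $J$.
Relative to $N(0,I)$, the density of $z$ has second moment $e^h$.
The density of $z-(1+J)v$ has second moment $\E e^{hJJ'}$, where $J'$ is an independent copy of $J$.
We have $hJJ'\le1$, $\E J\le1$ and $\E J^2\le2$, and $e^a\le1+a+a^2$ on $[0,1]$.
So both second moments are at most $1+h+4h^2$.
By the Cauchy--Schwarz inequality,
\[
2\sqrt{R\,(1+h+4h^2)}\ge(2-e^{-T})\,m(1+h).
\]
Since $V=m^2(1+h)$, this implies $R\ge(1-e^{-T})(1-4h^2)V$.
Finally, $e^{-T}\le(4/e)^4T^{-4}\le5h^2$, so $R\ge(1-9h^2)V$. \qed

\subsection{Proof of Proposition~\ref{prop:ordeal}}

By \eqref{eq:linear}, every linear predictor has worst-case excess error at least
\[
\min_\theta\bigl\{(\theta-1)^2+\tfrac14(k_1-k_0)^2\theta^4\bigr\}>0 .
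\]
Fix $N>2k_1$.
Choose a continuously differentiable $\zeta:\R\to\R$ such that $\zeta'\ge1/2$ everywhere, $\zeta'\ge N$ on $[-N,N]$, and $\zeta(w)=w$ outside a compact set.
Let $\psi(w):=A+\int_0^ws\,\zeta'(s)\,ds$.
The derivative of $2\psi-\zeta^2$ has compact support, so $2\psi\ge\zeta^2$ everywhere for a large constant $A$.
For each $w\in\R$, offer an option with score $W=w$ and a report $Z$ satisfying $\E Z=\zeta(w)$ and $\E Z^2=2\psi(w)$.

The payoff of option $w$ to type $(x,k)$ is $w-(2\psi(w)-2x\zeta(w)+x^2)/(2k)$.
It tends to $-\infty$ as $|w|\to\infty$, so we can assign each type its smallest maximizer.
The first-order condition is
\[
w-x=k/\zeta'(w)\in(0,2k_1].
\]
If $|x|\le N-2k_1$, then $|w|\le N$, and so $|w-x|\le k_1/N$.
By Chebyshev's inequality, for every $P\in\cP$ and $k\in\cK$,
\[
\E(W-X)^2\le\frac{k_1^2}{N^2}+\frac{4k_1^2}{(N-2k_1)^2}.
\]
Since $\MSE^{1/2}\le\sigma+(\E(W-X)^2)^{1/2}$, the worst-case excess error is at most a quantity that tends to zero as $N\to\infty$.
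It is nonnegative for every mechanism, as is seen by taking independent noise. \qed

\end{document}
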